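# A Tight Limit on Kernel Entropy as an Uncertainty Measure for Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel entropy estimates the uncertainty of a language model from generated answers alone. It performs well on benchmarks that judge correctness by RougeL, and better text embedders improve it further. In this paper, we determine how much the best possible kernel can guarantee. We construct a task on which the model equals the target distribution and lexical similarity predicts correctness almost perfectly, while kernel entropy approaches chance level for all positive semi-definite kernels at once. The rate is tight: with $m$ generations, the best kernel always retains a fraction $m^{-2}$ of the advantage of lexical similarity, and in the worst case only $m^{-2+o(1)}$. We also give sharp limits for two ways of leaving the kernel framework. Using RougeL in place of a kernel makes the distributional variance as negative as $-1/4$. Entropies of general proper scores approximate lexical similarity with optimal error $1/8$, but scores estimable from a fixed number of generations cannot beat the trivial error $1/2$.

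## 1. Introduction

Language models are often used through interfaces that return only text. Deciding when to trust an answer then requires an uncertainty measure that can be computed from generations.

Gruber & Buettner (2024) derive such a measure from their bias-variance-covariance decomposition of kernel scores. Their *kernel entropy* is the negative average kernel value between generations. On CoQA and TriviaQA, it predicts RougeL-based correctness better than existing baselines. One of these baselines is *lexical similarity*, which averages RougeL itself. The authors recommend investing in the embedder and observe that more generations help. They list the absence of performance guarantees as a limitation.

This raises the question of whether a good enough embedder always exists. It is known that similarities based on common subsequences are poorly approximated by inner products. However, uncertainty measures are evaluated by how they *rank* prompts, and a ranking may depend on arbitrarily small differences. Indeed, adding a large diagonal term turns RougeL into a kernel without changing the order of any two pairs. Approximation lower bounds therefore do not answer the question.

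Our **contributions** are the following.

- In Section 3, we construct a task on which lexical similarity is almost perfect and the ROC curve of every kernel entropy approaches the diagonal. The kernel may be chosen with full knowledge of the task and has no restriction on dimension, norm or margin.
- In the same section, we give a matching converse, which shows that the exponent in the number of generations is exactly $2$.
- In Section 4, we find the sharp constants for the decomposition with RougeL in place of a kernel, and for approximating lexical similarity by the entropy of any other proper score.

## 2. Background

We first recall scores and their entropies, then the evaluation of uncertainty measures, and finally the closest known lower bounds.

### 2.1 Kernel Scores and Proper Scores

Let $\mathcal Y$ be a finite set. For a symmetric $k:\mathcal Y\times\mathcal Y\to\mathbb R$, write $\langle P|k|Q\rangle=\sum_{x,y}P(x)k(x,y)Q(y)$. The **kernel score** is
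$$S_k(P,y)=\langle P|k|P\rangle-2\langle P|k|\delta_y\rangle .$$
Gruber & Buettner (2024) decompose its expectation into noise, bias and the **distributional variance**
$$\operatorname{Var}_k(\hat P)=\mathbb E\langle \hat P|k|\hat P\rangle-\langle \mathbb E\hat P|k|\mathbb E\hat P\rangle .$$
The variance is nonnegative if $k$ is positive semi-definite (p.s.d.). An embedder followed by a p.s.d. kernel is again a p.s.d. kernel.

A real-valued score $S$ is **proper** if $P=Q$ minimizes $\mathbb E_{Y\sim Q}S(P,Y)$ for every $Q$. Its **entropy** $H_S(P)=\mathbb E_{Y\sim P}S(P,Y)$ is then concave (Gneiting & Raftery, 2007). We say that $S$ has **order** $m$ if $S(P,y)$ has an unbiased estimator based on $y$ and $m$ independent samples of $P$ (cf. Ferro, 2014). Scores of p.s.d. kernels are proper, have order $2$, and have entropy $-\langle P|k|P\rangle$.

### 2.2 Uncertainty in Natural Language Generation

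Answers are nonempty sequences over a vocabulary $[V]=\{1,\dots,V\}$. Their RougeL similarity (Lin & Och, 2004) is
$$R(x,y)=\frac{2\operatorname{LCS}(x,y)}{|x|+|y|},$$
where $\operatorname{LCS}$ is the length of a longest common subsequence. Kuhn et al. (2023) and Gruber & Buettner (2024) count an answer as correct if its similarity to the reference exceeds $0.3$.

For independent generations $X_1,\dots,X_m\sim P$, define
$$\hat H_{k,m}=-\frac1{m(m-1)}\sum_{i\ne j}k(X_i,X_j),\qquad \hat H_{k,\infty}=-\langle P|k|P\rangle .$$
For p.s.d. $k$, this is the **kernel entropy**. For $k=R$, it is the negative **lexical similarity** (Fomicheva et al., 2020; Kuhn et al., 2023). Later work also uses spectral functions of kernel matrices (Nikitin et al., 2024).

### 2.3 Embeddings of Sequence Similarities

Cortes et al. (2004) show that edit distance is not negative definite. Khot & Naor (2006) and Krauthgamer & Rabani (2009) prove growing lower bounds for embedding it into $\ell_1$. OpenAI (2026) determine this distortion to be $\exp(\Theta(\sqrt{\log L\log\log L}))$ for length $L$. Andoni & Krauthgamer (2010) and Andoni et al. (2010) give communication lower bounds.

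On permutations, RougeL is the Ulam similarity. Chierichetti et al. (2026) show that approximating it by hashing loses a polynomial factor, and the preprint arXiv:2612.40672 improves this factor to $L^{1-o(1)}$.

These results concern the approximation of pairwise values. They do not limit the ranking produced by an unrestricted kernel, as Example 3.4 makes explicit. Our construction borrows two ideas from Khot & Naor (2006): combining shifts with noise, and removing large Fourier coefficients by a quotient.

## 3. A Tight Limit for Kernel Entropy

This section contains our main result. All proofs are given in the appendix.

**Definition 3.1.** A **calibrated task** is a random distribution $P$ on a finite set of answers, where each outcome of $P$ represents a prompt. Given $P$, the reference $Y$, the model's answer $\hat Y$ and the generations $X_1,X_2,\dots$ are independent samples of $P$. Correctness is $C=\mathbf 1\{R(\hat Y,Y)>0.3\}$, which we assume is not constant. The **advantage** of a statistic $U$ is
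$$\operatorname{Adv}(U)=\sup_{\theta\in\mathbb R}\big|\mathbb P(U\le\theta\mid C=1)-\mathbb P(U\le\theta\mid C=0)\big|.$$

In a calibrated task the prediction equals the target, so bias and variance are zero. The advantage is the largest vertical distance between the ROC curve and the diagonal. It satisfies $|\operatorname{AUROC}(U)-\tfrac12|\le\operatorname{Adv}(U)$ and does not depend on the sign of $U$. We write $\operatorname{Corr}$ for the Pearson correlation and set it to zero for constant statistics.

**Theorem 3.2.** *For every $\delta\in(0,1)$ there are $c,K>0$ with the following property. For all $V,L\ge K$ there is a calibrated task with answers of length at most $L$ and $\mathbb P(C=1)\in[0.49,0.51]$ such that, for all $m\in\{2,3,\dots,\infty\}$:*

1. *The advantage and the AUROC of $\hat H_{R,m}$, and its correlation with the error $1-C$, are at least $1-\delta$.*
2. *Every p.s.d. kernel $k$ satisfies*
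$$\operatorname{Adv}(\hat H_{k,m})\le K\big(m^{-2+\delta}+(\log L)^{-1/60}\big),\qquad |\operatorname{Corr}(\hat H_{k,m},C)|\le KL^{-c}.$$

The exponent of $m$ cannot be improved.

**Proposition 3.3.** *For every calibrated task and every finite $m\ge2$, some p.s.d. kernel satisfies $\operatorname{Adv}(\hat H_{k,m})\ge m^{-2}\operatorname{Adv}(\hat H_{R,m})$.*

Together, these results give, for every fixed $\alpha\in(0,1)$ and $m\to\infty$,
$$\inf_{\substack{\text{calibrated tasks with}\\ \operatorname{Adv}(\hat H_{R,m})\ge\alpha}}\ \ \sup_{k\text{ p.s.d.}}\ \operatorname{Adv}(\hat H_{k,m})=m^{-2+o(1)} .$$

**Example 3.4.** On $N$ answers, the kernel $k(x,y)=R(x,y)+N\,\mathbf 1_{x=y}$ is p.s.d. and orders all pairs exactly as $R$ does. On the task of Theorem 3.2, it therefore has AUROC at least $1-\delta$ with two generations. With many generations and long answers, it is close to chance, and so is every other kernel. Thus additional generations can destroy the performance of kernel entropy, even if the kernel is optimized again for each $m$.

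**Idea of the proof.** An easy prompt puts most of its mass on answers that are pairwise similar. A hard prompt has pairwise dissimilar answers. We choose the answers so that threshold tests built from low-dimensional inner products cannot distinguish the two cases.

Any remaining information lies in the fine digits of the kernel values. Positive semi-definiteness forces the entropy to react much more strongly to the answer frequencies than to these digits, so random frequencies hide them. A power-law tail of unrelated answers ensures that two frequencies matter at the relevant scale. The exponent $2$ then comes from counting lattice points on an ellipse.

## 4. Beyond Positive Semi-Definite Kernels

We now examine two natural responses to Theorem 3.2.

### 4.1 RougeL in Place of a Kernel

The decomposition of Gruber & Buettner (2024) uses only bilinearity, so it remains an identity for $k=R$. However, its variance term can be negative.

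**Theorem 4.1.** *For every random distribution $\hat P$ on a finite set of answers,*
$$\operatorname{Var}_R(\hat P)\ge-\tfrac14 ,$$
*and this constant is optimal.*

For the average $\hat P^{(n)}$ of $n$ i.i.d. members, independent of $Y$, expanding the score gives
$$\mathbb E\, S_R(\hat P^{(n)},Y)-\mathbb E\, S_R(\hat P_1,Y)=-\big(1-\tfrac1n\big)\operatorname{Var}_R(\hat P_1).$$
Ensembling independent models can therefore increase the error, and the sharp bound on the increase is $\tfrac14(1-\tfrac1n)$.

### 4.2 Other Proper Scores

Alternatively, we can keep propriety and look for a score whose entropy is close to the negative lexical similarity. For a score on $[V]^L$, let
$$\operatorname{err}(S)=\sup_P\big|H_S(P)+\langle P|R|P\rangle\big| .$$
The constant kernel $k\equiv\frac12$ has error at most $\frac12$.

**Theorem 4.2.** *For every fixed $m\ge1$,*
$$\sup_{V,L}\ \inf_{S\text{ proper}}\operatorname{err}(S)=\frac18,\qquad\quad \sup_{V,L}\ \inf_{S\text{ proper of order }m}\operatorname{err}(S)=\frac12 .$$

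Propriety alone thus costs little. Combined with unbiased estimation from a fixed number of generations, it leaves no better guarantee than a constant.

## 5. Limitations

Our results are worst-case statements about artificial sequences, and the bound on the advantage needs very long answers. They do not contradict the good empirical performance of kernel entropy. We do not claim that the rates in $L$ are optimal, and we leave open whether the factor $m^{o(1)}$ can be removed.

The kernel in Theorem 3.2 sees only the answers, and the evaluated answer is sampled from the model. Prompt-dependent kernels and spectral entropies are not covered. Theorem 4.2 concerns uniform approximation and makes no claim about rankings.

## 6. Conclusion

No choice of embedder or kernel makes kernel entropy a reliable predictor of RougeL correctness on all tasks, even for a perfect model. The fraction of the advantage of lexical similarity that can be guaranteed is $m^{-2+o(1)}$. Guarantees for kernel entropy must therefore use properties of natural answers or a different notion of correctness.

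## A. Overview

Appendix B constructs the sequences, and Appendix C proves the results of Sections 3 and 4. Besides textbook facts, we use two published theorems.

**Container lemma** (Braverman et al., 2019, Theorem 2.6). *For every finite $W\subset\mathbb R^D$ and $t\in(0,1)$, there is a family of $(D/t)^{O(D)}$ subsets of $W$ such that, for each halfspace $H$, some member contains $H\cap W$ and at most $t|W|$ further points.*

**Extension theorem** (Solecki, 2005). *Every finite metric space $\mathcal A$ is a subspace of a finite metric space $\mathcal B$ such that each isometry between subsets of $\mathcal A$ extends to an isometry of $\mathcal B$ onto itself.*

## B. Constructions of Sequences

Throughout, $\varepsilon\in(0,\frac12]$ and $V\ge15/\varepsilon^2$. Call a function $\kappa$ on pairs from a finite set $Z$ *hashable* if $\kappa(z,z')=\mathbb P(h(z)=h(z'))$ for some random function $h$. Products of hashable functions are hashable, by combining independent hashes.

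**Lemma B.1.** *For hashable $\kappa$ there are blocks $b(z)\in[V]^M$ with $M=O(\varepsilon^{-2}\log(|Z|/\varepsilon))$ such that:*

1. *$b(z)$ and $b(z')$ agree in at least $(\kappa(z,z')-\varepsilon)M$ positions.*
2. *For every $T$, all concatenations of $T$ blocks satisfy*
$$R\big(b(z_1)\cdots b(z_T),\,b(z_1')\cdots b(z_T')\big)\le\max_{t,t'}\kappa(z_t,z'_{t'})+4\varepsilon .$$

*Proof.* For each position independently, draw a hash and compose it with a uniformly random map into $[V]$.

Fix $z,z'$. Their blocks agree at a given position with probability between $\kappa=\kappa(z,z')$ and $\kappa+\varepsilon/2$. By Hoeffding's inequality, the number of agreements in every interval $I\subset[M]$ is within $\varepsilon M$ of $\kappa|I|$, except with probability $2M^2e^{-\varepsilon^2M/2}$.

Next, consider an increasing matching of $j=\lceil\varepsilon M\rceil$ position pairs $(i,i')$, each with $i\ne i'$. An increasing partial map without fixed points has no cycles, so the arrows $i\to i'$ form disjoint paths. Along a path, each condition $b(z)_i=b(z')_{i'}$ involves a new position, whose symbol is uniform and independent of the earlier positions. All conditions therefore hold with probability $V^{-j}$. Some such matching is a common subsequence with probability at most
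$$\binom Mj^2V^{-j}\le\Big(\frac{e^2}{\varepsilon^2V}\Big)^j\le2^{-\varepsilon M}.$$
For the stated $M$, a union bound gives blocks for which neither failure occurs for any $z,z'$. This proves the first claim.

For the second, group the matches of a common subsequence by the pair of blocks they join. By monotonicity there are fewer than $2T$ groups, and they span disjoint intervals $I$ of the first sequence. A group has at most $\kappa|I|+\varepsilon M$ matches between equal positions of its two blocks, and at most $\varepsilon M$ other matches. Sum over the groups and divide by $TM$. ∎

**Lemma B.2.** *There is $c_0=c_0(\varepsilon)>0$ such that the following holds for all $d\ge d_0(\varepsilon)$. There are a finite abelian group $Z$, a random element $\xi\in Z$, and sequences $x(z)$, $z\in Z$, of a common length at most $5^d$, such that:*

1. *$R(x(z+\xi_1),x(z+\xi_2))\ge1-3\varepsilon$ for all $z$ and all $\xi_1,\xi_2$ in the support of $\xi$.*
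2. *$\mathbb P\big(R(x(z),x(z'))>5\varepsilon\big)\le2^{-d}$ for independent uniform $z,z'$.*
3. *The operator $\mathcal Tf(z)=\mathbb Ef(z+\xi)$ has norm at most $\lambda=2^{-c_0d}$ on the mean-zero functions in $L^2(Z)$.*

*Proof.* Choose a prime $p\in(4^d,2\cdot4^d)$ and let $Z=\mathbb Z_p^d$. Write $|a|$ for the distance from $a/p$ to the nearest integer, and set $\rho(z)=\frac2d\sum_i|z_i|$. Testing whether a random coordinate lies in a random arc of $(p+1)/2$ residues shows that $1-\rho(z-z')$ is hashable. Put
$$J=\lceil2^{12}\ln(1/\varepsilon)\rceil,\qquad\gamma=\varepsilon/(4J),\qquad\kappa(z,z')=(1-\rho(z-z'))^J,$$
and take the blocks of Lemma B.1. For a vector $g\in Z$ chosen below and $T=\lceil1/\varepsilon\rceil p$, define
$$x(z)=b(z+g)\,b(z+2g)\cdots b(z+Tg),\qquad \xi=tg+\nu .$$
Here $t$ is uniform on $\{0,\dots,p-1\}$, and $\nu$ is independent of $t$ and uniform on the integer points of $[-\gamma p,\gamma p]^d$. The length is $O_\varepsilon(d^24^d)$, which is at most $5^d$ for large $d$.

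*Claim 1.* After a shift by fewer than $p$ blocks, at least $T-p$ blocks are paired whose arguments differ by $\nu_1-\nu_2$. These pairs have $\kappa\ge1-4\gamma J=1-\varepsilon$. Hence $R\ge(1-\varepsilon)(1-2\varepsilon)$.

*Claim 2.* If $\rho(u)\le2^{-12}$, then at least half of the coordinates satisfy $|u_i|\le2^{-12}$. For uniform $u$, this has probability at most $2^d(2^{-10})^{d/2}=16^{-d}$. So, except with probability $p\,16^{-d}\le2^{-d}$, we have $\rho(z-z'+tg)>2^{-12}$ for all $t$. Then all block pairs have $\kappa\le\varepsilon$, and Lemma B.1 applies.

*Claim 3.* The characters $y\in\mathbb Z_p^d$ diagonalize $\mathcal T$, with eigenvalues $\mathbf 1_{y\cdot g=0}\prod_i\phi(y_i)$, where $\phi(a)=\mathbb E\exp(2\pi\mathrm i\,a\nu_1/p)$ and $\nu_1$ now denotes the first coordinate of $\nu$.

For integers $1\le a\le p/2$, summing the geometric series gives $|\phi(\pm a)|\le1/(2\gamma a)$. For fixed $a\ne0$, we have $\phi(a)\to\sin(2\pi\gamma a)/(2\pi\gamma a)$ as $p\to\infty$. Thus, uniformly for large $p$, $\max_{a\neq0}|\phi(a)|$ is bounded away from $1$ and $\sum_a|\phi(a)|^2$ is bounded. Some $j=j(\varepsilon)$ therefore satisfies $\sum_a|\phi(a)|^j\le2$.

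It follows that at most $4^d<p$ vectors $y$ have $\prod_i|\phi(y_i)|\ge2^{-d/j}$. A nonzero $y$ is orthogonal to a uniform $g$ with probability $1/p$. So some $g$ is orthogonal to none of these nonzero vectors. Take this $g$ and $c_0=1/j$. ∎

The next lemma is needed only for Section 4. It applies Lemma B.1 to the classical abelian cover of a weighted complete graph.

**Lemma B.3.** *For every metric $\rho$ on $[N]$, there are sequences $x(1),\dots,x(N)$ of a common length with $|R(x(i),x(j))-e^{-\rho(i,j)}|\le4\varepsilon$ for all $i,j$.*

*Proof.* Consider the lattice with basis $(e_{ij})_{i<j}$, norm $\|z\|=\sum_{i<j}\rho(i,j)|z_{ij}|$ and boundary map $\partial e_{ij}=\delta_i-\delta_j$. The function $\kappa(z,z')=e^{-\|z-z'\|}$ is hashable on each finite subset. To see this, cut each unit gap of the axis $ij$ independently with probability $1-e^{-\rho(i,j)}$, and hash a point to its cell.

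Put $a_i=e_{iN}$ for $i<N$ and $a_N=0$. For $t=(t_{jl})_{j<l<N}$ with entries in $\{1,\dots,\lceil1/\varepsilon\rceil\}$, let
$$z_i(t)=a_i+\sum_{j<l<N}t_{jl}\,(e_{jl}+e_{lN}-e_{jN}).$$
Let $x(i)$ concatenate the blocks $b(z_i(t))$ in lexicographic order of $t$.

We have $\partial(z_i(t)-z_j(t'))=\delta_i-\delta_j$. Pairing this with the $1$-Lipschitz function $\rho(\cdot,j)$ gives $\|z_i(t)-z_j(t')\|\ge\rho(i,j)$. The upper bound now follows from Lemma B.1.

For the lower bound, note that $z_i(t)-z_N(t)=e_{iN}$. For $i<j<N$, we have $z_i(t')-z_j(t)=e_{ij}$, where $t'$ is $t$ with $t_{ij}$ increased by one. This translation preserves the lexicographic order and pairs a fraction at least $1-\varepsilon$ of the blocks. Hence $R\ge e^{-\rho(i,j)}-2\varepsilon$. ∎

## C. Missing Proofs

Sections C.1 to C.4 prove Theorem 3.2. There we fix $\varepsilon=\delta/200$, $s=\lceil1/\varepsilon\rceil$ and $d=\lfloor\log_5L\rfloor$, and use the objects of Lemma B.2. We assume that $V$ and $L$ are large in terms of $\delta$. The symbol $\lesssim$ hides factors that depend only on $\delta$.

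### C.1 The Task

**Weights.** We use a *reservoir* index $0$, *core* indices $1,\dots,s$, and *tail* indices $s+1,s+2,\dots$. Put
$$\beta_a=\frac{1-\varepsilon}s\quad(1\le a\le s),\qquad\beta_{s+j}=\frac{\varepsilon\,j^{-1-\varepsilon}}{\sum_{l\ge1}l^{-1-\varepsilon}}\quad(j\ge1).$$
For $a\ge1$, draw $w_a$ independently and uniformly from $[(1-\varepsilon)\beta_a,\beta_a]$. Let $w_0=1-\sum_{a\ge1}w_a$.

All weights lie in $[0,\varepsilon]$, so $\|w\|^2=\sum_{a\ge0}w_a^2\le\varepsilon$. Two independent draws from $w$ are distinct core indices with probability $q(w)\ge(1-\varepsilon)^4-\varepsilon\ge1-5\varepsilon$.

**Prompts.** Given $w$, the prompt is *easy* with probability $(\frac12-\|w\|^2)/q(w)$, and *hard* otherwise.

- In an easy prompt, the core points are $z_a=z+\xi_a$, where $z$ is uniform on $Z$ and the $\xi_a$ are independent copies of $\xi$.
- In a hard prompt, the core points are independent and uniform.

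In both cases, all other points $z_a$ are uniform and independent of everything else. We set $P=\sum_{a\ge0}w_a\delta_{x(z_a)}$, and sample from $P$ by drawing an index from $w$.

**Correctness.** Let $A,A'$ be the indices of $\hat Y,Y$. Put $C_0=1$ if $A=A'$, or if the prompt is easy and both are core indices. Put $C_0=0$ otherwise.

If $C_0=1$, then $R(\hat Y,Y)\ge1-3\varepsilon$. If $C_0=0$, then $z_A$ and $z_{A'}$ are independent and uniform. Hence
$$\mathbb P(C\ne C_0)\le2^{-d},\qquad\mathbb P(C_0=1\mid w)=\tfrac12 .\tag{1}$$

### C.2 Lexical Similarity and Pearson Correlation

Let $E$ indicate an easy prompt, and let $\ell=-\hat H_{R,m}$. Lemma B.2 and $q(w)\ge1-5\varepsilon$ give
$$\mathbb E|R(X_1,X_2)-E|\le10\varepsilon+2^{-d},\qquad\mathbb P(C\ne E)\le5\varepsilon+2^{-d}.$$
By convexity, $\mathbb E|\ell-C|\le17\varepsilon$ for every $m\le\infty$.

Thresholding $\ell$ at $\frac12$ thus errs with probability at most $34\varepsilon$. Both classes have probability at least $\frac13$, so the two class-wise error rates sum to at most $102\varepsilon\le\delta$. This proves the claims on advantage and AUROC. Moreover, $\mathbb V(\ell-C)\le17\varepsilon\le\delta\,\mathbb V(C)$, which implies $\operatorname{Corr}(\ell,C)\ge\sqrt{1-\delta}$. Part 1 follows.

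Now let $k$ be p.s.d. Write $k(x(z),x(z'))=\langle v(z),v(z')\rangle$, $v_a=v(z_a)$ and $U=-\hat H_{k,m}$. For uniform $z$, let $\bar v=\mathbb Ev(z)$ and $\sigma_v^2=\mathbb E\|v(z)-\bar v\|^2$. If $\sigma_v=0$, then $U$ is constant. Otherwise,
$$\mathbb E[U\mid w,E]=\|\bar v\|^2+\sigma_v^2\|w\|^2+E\,q(w)\,\chi,\qquad\chi=\mathbb E\|\mathcal Tv(z)-\bar v\|^2\le\lambda^2\sigma_v^2 .$$

Given $(w,E)$, the variables $U$ and $C_0$ are independent. By (1), $C_0$ is independent of $w$. Therefore $|\operatorname{Cov}(U,C_0)|\le\lambda^2\sigma_v^2$. The same formula gives
$$\operatorname{sd}(U)\ge\sigma_v^2\big(\operatorname{sd}(\|w\|^2)-\lambda^2\big)\gtrsim\sigma_v^2,$$
since $\|w\|^2$ is not constant and its law depends only on $\delta$. Finally, $|\operatorname{Cov}(U,C-C_0)|\le2^{-d/2}\operatorname{sd}(U)$. Thus $|\operatorname{Corr}(U,C)|\lesssim\lambda^2+2^{-d/2}\lesssim L^{-c}$.

### C.3 Three Lemmas for the Advantage

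For $\varphi:Z\to\mathbb R^D$, a *$\varphi$-halfspace* is a subset of $Z$ of the form $\{z:\langle y,\varphi(z)\rangle\le t\}$.

**Lemma C.1.** *Let $D\ge2$, $\varphi_1,\dots,\varphi_s:Z\to\mathbb R^D$ and $\mathcal E\subset Z^s$. Suppose that, for each $a$, every section of $\mathcal E$ in coordinate $a$ is a $\varphi_a$-halfspace. Then the probabilities of $\mathcal E$ under easy and hard core points differ by at most $s(1/D+\lambda D^{O(D)})$.*

*Proof.* Fix $a$. Each of the finitely many $\varphi_a$-halfspaces can be cut out with positive margin. A small perturbation of $\varphi_a$ therefore makes it injective and retains all of them. The container lemma with $t=1/D$ gives a family $\mathcal C$ of $D^{O(D)}$ subsets of $Z$. Put
$$\Delta(z)=\sum_{B\in\mathcal C}\Big|\mathcal T\mathbf 1_B(z)-\frac{|B|}{|Z|}\Big| .$$
By Lemma B.2, $\mathbb E\Delta(z)\le\lambda|\mathcal C|$.

The complement of a $\varphi_a$-halfspace $H$ is again one. Using the containers of both gives, for all $z$ and $H$,
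$$\big|\mathcal T\mathbf 1_H(z)-|H|/|Z|\big|\le1/D+\Delta(z).$$
Now replace the points $z+\xi_a$ by independent uniform points one at a time. At each step, condition on $z$ and the other points and apply this bound. ∎

For finite $m$, let $n_a$ be the number of generations with index $a$.

**Lemma C.2.** *Let $I\subset\{1,2,\dots\}$ have one or two elements. Let $\mathcal N$ be a set of count vectors with at most $N$ members for each choice of the counts outside $I\cup\{0\}$. Then*
$$\mathbb P\big((n_a)_{a\ge0}\in\mathcal N\big)\le\frac{N}{\prod_{a\in I}(\varepsilon\beta_am)} .$$

*Proof.* Let $l=|I|$. Condition on the weights and counts outside $I\cup\{0\}$, which are independent of $(w_a)_{a\in I}$. They determine the remaining mass $\tau$ and the remaining number $n'$ of generations.

The remaining counts are multinomial. Their parameter $(w_a/\tau)_{a\in I}$ has density at most $\tau^l/\prod_{a\in I}(\varepsilon\beta_a)$. Each multinomial probability integrates to $n'!/(n'+l)!$ over the simplex. Finally, $n'\sim\operatorname{Bin}(m,\tau)$ given the weights, so $\mathbb E[n'!/(n'+l)!\mid\tau]\le(m\tau)^{-l}$. ∎

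The last lemma uses the integrality of determinants, in the spirit of Bombieri & Pila (1989).

**Lemma C.3.** *Let $f$ be a real quadratic polynomial whose quadratic part is at least $i^2+j^2$ for all $(i,j)\in\mathbb R^2$. Then $O_\varepsilon(m^\varepsilon)$ points of $\{0,\dots,m\}^2$ satisfy $|f|\le10^{-4}m^{-10}$.*

*Proof.* Assume that there are at least five such points. Form the matrix with rows $(1,i,j,i^2,ij,j^2)$ over these points, and choose a nonsingular square submatrix of maximal size. Its determinant is a nonzero integer. By Cramer's rule, some polynomial $f_0$ of degree at most two agrees with $f$ at the chosen rows and has coefficients of absolute value at most
$$6!\,m^{10}\cdot10^{-4}m^{-10}<0.1 .$$
The chosen rows span all others, so $f-f_0$ vanishes at all the points. Its quadratic part is positive definite, so the points lie on an ellipse.

Five points of an ellipse determine its equation up to scale. Taking minors, we may choose integer coefficients of size $m^{O(1)}$. Completing squares then maps the points injectively to integer solutions of $X^2+\Delta Y^2=N$, where $\Delta$ and $N$ are positive integers of size $m^{O(1)}$.

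Each solution gives an algebraic integer of norm $N$ in $\mathbb Q(\sqrt{-\Delta})$. Its ring of integers has at most six units, and the number of ideals of norm $N$ is at most the number of divisors of $N$. The divisor bound completes the proof. ∎

### C.4 The Advantage of Kernel Entropy

Fix $k$, $m$ and a threshold $\theta$. Put $r=\lceil d^{9/10}\rceil$ and $\eta=r^{-1/4}$. Since $r^{-1/50}\lesssim(\log L)^{-1/60}$, by (1) it suffices to prove
$$\big|\mathbb E[(2C_0-1)\mathbf 1_{U\le\theta}]\big|\lesssim m^{-2+\delta}+r^{-1/50}.\tag{2}$$

We can write $U=\sum_{a,b\ge0}u_{ab}\langle v_a,v_b\rangle$, where
$$u_{ab}=\frac{n_an_b-n_a\mathbf 1_{a=b}}{m(m-1)}\quad(m<\infty),\qquad u_{ab}=w_aw_b\quad(m=\infty).$$
These coefficients are nonnegative and sum to one.

**Step 1: A low-dimensional surrogate.** Independently of the task, draw $r$ i.i.d. uniform *landmarks* from $Z$. Let $\Pi$ be the orthogonal projection onto the span of their feature vectors. Put $e(z)=v(z)-\Pi v(z)$ and $e_a=e(z_a)$.

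Following Johnson & Lindenstrauss (1984), let $\Gamma$ be an independent matrix with $r$ rows and i.i.d. $\mathcal N(0,1/r)$ entries. Define
$$\psi(z)=(\Pi v(z),\Gamma e(z))\in\mathbb R^{2r}.$$
Obtain $\tilde U$ from $U$ by replacing $\langle v_a,v_b\rangle$ with $\langle\psi(z_a),\psi(z_b)\rangle$ whenever $a,b$ are distinct core indices.

Condition on $w$, the counts, the points outside the core, the landmarks and $\Gamma$. Then
$$\tilde U=\text{const}+\sum_{a=1}^sf_a(z_a)+\sum_{1\le a\ne b\le s}u_{ab}\langle\psi(z_a),\psi(z_b)\rangle$$
for fixed functions $f_a$. So Lemma C.1 applies to $\{\tilde U\le\theta\}$ with $\varphi_a=(f_a,\psi)$ and $D=2r+1$. Since $r\log r=o(d)$, the probabilities of this event for easy and hard prompts differ by $\lesssim1/r$.

Under the conditioning, $2C_0-1$ has mean zero by (1), and it is independent of the core points given $E$. Therefore
$$\big|\mathbb E[(2C_0-1)\mathbf 1_{\tilde U\le\theta}]\big|\lesssim1/r.\tag{3}$$

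It remains to bound the probability that $\mathbf 1_{U\le\theta}\ne\mathbf 1_{\tilde U\le\theta}$. The law of the task is dominated by the sum of the two laws in which all prompts are easy or all are hard. We work under either of these laws, so the points are now independent of the weights and counts.

**Step 2: The error of the surrogate.** Let $\sigma=\max_{1\le a\le s}\|e_a\|$. If $\sigma=0$, then $U=\tilde U$, so assume $\sigma>0$. For core indices $a,b$, the variable $\langle\Gamma e_a,\Gamma e_b\rangle$ has mean $\langle e_a,e_b\rangle$ and variance at most $2\sigma^4/r$. By Chebyshev's inequality, $|U-\tilde U|\le\eta\sigma^2$ except with probability $\lesssim r^{-1/2}$. Hence it suffices to bound the probability of
$$\mathcal D=\{\sigma>0,\ |U-\theta|\le\eta\sigma^2\}.$$

**Step 3: Nondegeneracy.** Call the points and landmarks *regular* if, for all core indices $a$ and tail indices $b\le s+\lceil r^{1/50}\rceil$,
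$$\operatorname{dist}(v_a,\operatorname{span}(v_0,v_b))\ge\|e_a\|,\qquad\operatorname{dist}(v_b,\operatorname{span}(v_0,v_a))\ge\|e_b\|.\tag{4}$$

The points $z_0,z_a,z_b$ are independent and uniform. Form $\lfloor r/2\rfloor$ disjoint pairs of landmarks. If the first inequality fails, the span of $(v_0,v_b)$ is strictly closer to $v_a$ than the span of each landmark pair. By exchangeability, this has probability at most $2/r$. The same holds for the second inequality. So regularity fails with probability $\lesssim r^{-1/2}$.

Condition on regular points and landmarks with $\sigma>0$. Fix a core index $a$ with $\|e_a\|=\sigma$.

**Step 4: Varying one frequency.** For finite $m$,
$$m(m-1)U=\Big\|\sum_bn_bv_b\Big\|^2-\sum_bn_b\|v_b\|^2.\tag{5}$$
Fix the counts outside $\{0,a\}$. Then (5) is a quadratic polynomial in $n_a$, with leading coefficient $\|v_a-v_0\|^2\ge\sigma^2$ by (4).

A monic quadratic has absolute value at most $t$ on at most two intervals, of total length at most $3\sqrt t$. So at most $3m\sqrt\eta+2$ values of $n_a$ lead to $\mathcal D$. By Lemma C.2, the conditional probability of $\mathcal D$ is
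$$\lesssim\sqrt\eta+1/m.\tag{6}$$
For $m=\infty$, the same argument applies directly to the uniform variable $w_a$. This proves (2) whenever $m>r^{1/50}$.

**Step 5: Varying two frequencies.** Let $m\le r^{1/50}$. Let $j_*$ be the first $j\ge1$ with $\|e_{s+j}\|\ge\sigma$. It is determined by the points and landmarks.

Suppose $j_*\le m$, and put $b=s+j_*$. Fix the counts outside $\{0,a,b\}$. As a polynomial in $(i,j)=(n_a,n_b)$, the expression (5) has quadratic part
$$\|i(v_a-v_0)+j(v_b-v_0)\|^2\ge\sigma^2\max(i^2,j^2)\ge\tfrac12\sigma^2(i^2+j^2),$$
by (4). On $\mathcal D$, the polynomial $f=2m(m-1)(U-\theta)/\sigma^2$ satisfies $|f|\le2m^2\eta$. This is at most $10^{-4}m^{-10}$, because $m^{12}\eta\le r^{-1/100}$ and $r$ is large.

Lemmas C.3 and C.2 now bound the conditional probability of $\mathcal D$ by $\lesssim m^{\varepsilon}j_*^{1+\varepsilon}/m^2$. If instead $j_*>m$, then (6) bounds it by $\lesssim1/m$. In both cases it is
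$$\lesssim m^{-2+2\varepsilon}\min(j_*,m).$$

We finally average over the points and landmarks. If $j_*>j$, then some core residual is strictly longer than each of the first $j$ tail residuals. Each core point is uniform and independent of the tail and the landmarks, so $\mathbb P(j_*>j)\le s/(j+1)$. Thus $\mathbb E\min(j_*,m)\le s(1+\ln m)$, and
$$\mathbb P(\mathcal D)\lesssim m^{-2+3\varepsilon}+r^{-1/2}.$$
Together with (3) and Step 2, this proves (2) and Theorem 3.2. ∎

### C.5 Proof of Proposition 3.3

Suppose there are $N$ answers. Let $k=R+\Lambda\mathbf 1_{x=y}$ with $\Lambda=\max(N,m^2)$. This kernel is p.s.d., since the matrix $R$ has operator norm at most $N$.

Let $\ell=-\hat H_{R,m}\in[0,1]$, let $J$ count the pairs $i<j$ with $X_i=X_j$, and put $\Lambda'=\Lambda/\binom m2>1$. Then $-\hat H_{k,m}=\Lambda'J+\ell$.

For $\theta\in[0,1]$, the event $\{\ell\le\theta\}$ is therefore the disjoint union of the events
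$$\{-\hat H_{k,m}\in[\Lambda'j,\Lambda'j+\theta]\},\qquad0\le j\le\tbinom m2 .$$
The class-wise probabilities of each of them differ by at most $2\operatorname{Adv}(\hat H_{k,m})$. The claim follows from $2\big(\binom m2+1\big)\le m^2$. ∎

### C.6 Proof of Theorem 4.1

We first show that every distribution $P$ and every sequence $y$ satisfy
$$\langle P|R|\delta_y\rangle^2\le\langle P|R|P\rangle.\tag{7}$$
The argument intersects alignments with a common sequence, as do Rubinstein et al. (2019).

For each $x$, let $I_x$ be the positions of $y$ used by a fixed longest common subsequence of $x$ and $y$. Define
$$k_y(x,x')=\frac{2|I_x\cap I_{x'}|}{|x|+|x'|}=2\,|I_x\cap I_{x'}|\int_0^\infty e^{-t|x|}e^{-t|x'|}\,\mathrm dt .$$
This is a product of p.s.d. kernels. It satisfies $k_y\le R$, $k_y(x,y)=R(x,y)$ and $k_y(y,y)=1$. The Cauchy-Schwarz inequality for $k_y$ gives (7).

Let $\bar P=\mathbb E\hat P$ and $t=\langle\bar P|R|\bar P\rangle$. Averaging (7) over $\hat P$ and an independent $y\sim\bar P$ gives $t^2\le\mathbb E\langle\hat P|R|\hat P\rangle$ by Jensen's inequality. Hence $\operatorname{Var}_R(\hat P)\ge t^2-t\ge-\frac14$.

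For sharpness, consider an $N\times N$ array of points. Give distinct points distance $2\ln2$ within a row and $\ln2$ across rows. This is a metric, and we realize it by Lemma B.3. Let $\hat P$ be uniform on the sequences of a uniformly random row. As $N\to\infty$ and $\varepsilon\to0$,
$$\mathbb E\langle\hat P|R|\hat P\rangle\to\tfrac14,\qquad\langle\bar P|R|\bar P\rangle\to\tfrac12 .\qquad∎$$

### C.7 Proof of Theorem 4.2

**General proper scores.** Let $B(P)=\max_y\langle P|R|\delta_y\rangle$. By (7), $B^2\le\langle P|R|P\rangle\le B$. So $F=(B+B^2)/2$ is within $(B-B^2)/2\le\frac18$ of $\langle P|R|P\rangle$.

Replacing $B$ by $\max(B,0)$ extends $F$ to a finite convex function on $\mathbb R^{\mathcal Y}$. It thus has subgradients $F'(P)$, and
$$S(P,y)=-F(P)-\langle F'(P),\delta_y-P\rangle$$
is a proper score with entropy $-F$.

Conversely, every proper score satisfies $H_S(\mathbb E\hat P)\ge\mathbb EH_S(\hat P)$. This implies $2\operatorname{err}(S)\ge-\operatorname{Var}_R(\hat P)$, and the sharpness in Theorem 4.1 gives the lower bound $\frac18$.

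**Scores of order $m$.** The constant score $-\frac12$ gives the upper bound. For the lower bound, let $S$ be proper of order $m$ with $\operatorname{err}(S)\le\frac12$. Put $n=m+1$ and $F=-H_S$. Then $F$ is convex, $|F|\le\frac32$, and $F(P)=h(P,\dots,P)$ for a symmetric $n$-linear form $h$. We identify a sequence with its point mass.

*Step 1: Factorization.* The polarization identity states that
$$h(x_1,\dots,x_n)=\frac1{n!}\sum_{\emptyset\ne I\subset[n]}(-1)^{n-|I|}|I|^n\,F\Big(\frac1{|I|}\sum_{i\in I}\delta_{x_i}\Big).$$
Hence $h=O_n(1)$ on probability distributions.

For a distribution $Q$, let $h_Q=h(\cdot,\cdot,Q,\dots,Q)$. Convexity of $F$ makes $h_Q$ p.s.d. on signed measures of total mass zero. For a fixed sequence $o$, it follows that
$$h_Q(x,y)=\langle v_x,v_y\rangle+h_Q(x,o)+h_Q(o,y)-h_Q(o,o)$$
for vectors with $\|v_x\|=O_n(1)$. Now polarize in $Q$ and take direct sums. For any fixed $x_3,\dots,x_n$, this gives
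$$h(x,y,x_3,\dots,x_n)=\langle\alpha_x,\alpha_y'\rangle,\qquad\|\alpha_x\|,\|\alpha'_y\|=O_n(1).\tag{8}$$
The constants do not depend on $V$, $L$ or $S$.

*Step 2: A metric space.* Fix a small $\varepsilon>0$, an integer $J$ with $e^{-J\varepsilon}\le\varepsilon$, and a power of two $N>n$. Let $\Xi$ be the tensor product of a Hadamard matrix of order $N/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. It has equally many entries of each sign and operator norm $\sqrt{2N}$.

Let $\rho_0$ be the metric on $[n]$ with all distances $\varepsilon$. Raise one distance at a time by $\varepsilon$, completing each level before starting the next. This gives metrics $\rho_0,\dots,\rho_T$, where all distances of $\rho_T$ equal $J\varepsilon$ and $T=(J-1)\binom n2$.

For each step we build a small space. Suppose, after relabelling, that the step raises the distance between $1$ and $2$ from $j\varepsilon$ to $(j+1)\varepsilon$. Replace each of these two points by $N$ copies.

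- Copies keep their distances to $3,\dots,n$.
- Distinct copies of the same point have distance $j\varepsilon$.
- The $i$-th copy of $1$ and the $i'$-th copy of $2$ have distance $j\varepsilon$ if $\Xi_{ii'}=1$, and $(j+1)\varepsilon$ otherwise.

All distances lie in $[j\varepsilon,2j\varepsilon]$, so this is a metric.

Add two equilateral spaces $W_0,W_1$ of $N$ points, with distances $\varepsilon$ and $J\varepsilon$. Let $\mathcal A$ be the disjoint union of all these spaces, with distance $J\varepsilon$ between different parts. Take $\mathcal B\supset\mathcal A$ from the extension theorem, and realize $\mathcal B$ by sequences $x(\cdot)$ using Lemma B.3. This fixes $V$ and $L$ independently of $S$.

*Step 3: Averaging.* For a uniformly random isometry $g$ of $\mathcal B$, put
$$\bar h(a_1,\dots,a_n)=\mathbb E_g\,h\big(x(ga_1),\dots,x(ga_n)\big).$$
On tuples of distinct points of $\mathcal A$, the extension property shows that $\bar h$ depends only on the induced metric $\rho$ on $[n]$. We write $\bar h(\rho)$ for this value.

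In the space built for step $t$, sum $\bar h$ over the pairs of copies with coefficients $2\Xi_{ii'}/N^2$. The result is $\bar h(\rho_{t-1})-\bar h(\rho_t)$. Applying (8) for each $g$ and using the norm of $\Xi$, its absolute value is $O_n(N^{-1/2})$. Consequently,
$$|\bar h(\rho_0)-\bar h(\rho_T)|=O_{n,\varepsilon}(N^{-1/2}).$$

For $i\in\{0,1\}$, let $P_i^g$ be the law of $x(ga)$ for uniform $a\in W_i$. A fraction $O_n(1/N)$ of the $n$-tuples from $W_i$ has a repeated point. Therefore
$$\big|\mathbb E_gF(P_0^g)-\mathbb E_gF(P_1^g)\big|=O_{n,\varepsilon}(N^{-1/2}).$$
On the other hand, Lemma B.3 gives $\langle P_0^g|R|P_0^g\rangle\ge1-5\varepsilon$ and $\langle P_1^g|R|P_1^g\rangle\le5\varepsilon+1/N$ for every $g$. Hence
$$2\operatorname{err}(S)\ge1-10\varepsilon-O_{n,\varepsilon}(N^{-1/2}).$$
Letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
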